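# The Price of Ordering Product by Product for the News-Vendor Minimizing the CVaR of Total Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Gotoh and Takano minimized the conditional value-at-risk (CVaR) of a news-vendor's total cost in closed form for one product, and by linear programming over joint demand scenarios for several. We ask how close to the joint optimum one can stay if each product is ordered from its own costs and demand distribution alone. For unconstrained orders, an unrestricted number of products and arbitrarily dependent demands with finite means, we find the best worst-case ratio for every confidence level $\beta$ and every pair of unit costs, and a closed form rule that attains it. For $\beta\ge1/2$, its maximum over the unit costs is $1+\frac12\sqrt{\beta/(1-\beta)}$, whereas minimizing each product's own CVaR has ratio $1/(1-\beta)$. For independent demands, the best ratio valid for all unit costs is $\frac12(1+1/\sqrt{1-\beta})$. Under unknown dependence, even the joint distributions of all groups of $k$ products, with $k$ fixed, do not allow a planner to beat this last number.

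**Keywords:** news-vendor problem, conditional value-at-risk (CVaR), multiple products, decentralization, worst-case analysis

## 1 Introduction

Consider a store with many perishable products, whose owner wants to limit the total cost of leftovers and shortages on the worst days. The demand for each product is well documented, but little is known about how the demands move together. A risk-neutral owner would not mind, because expected costs add up and each product can be ordered separately. For an owner who minimizes the CVaR, the best order for one product depends on all the others.

Gotoh-Takano [7] introduces the total cost CVaR into this problem. For one product, the optimal order is a weighted average of two demand quantiles. For several products, it solves a linear program that takes the whole joint distribution as input. This leaves a natural question. If a single-product formula is to be applied to every product, which formula should it be, and how much can be lost?

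Several studies come close to this question. Choi-Ruszczyński-Zhao [4] shows that, for independent demands, the risk-neutral order is asymptotically optimal as the number of products grows. Yang-Hu-Zhou [12] compares centralized and decentralized orders under the CVaR of profit. John et al. [9] gives tight ratios for decoupled inventory policies when the coupling comes from ordering costs. Agrawal et al. [2] measures the cost of ignoring correlations under the worst joint distribution, whereas our benchmark is the optimum under the true one. The closest quantitative result we know is in Han-Jerrett-Anshelevich [8]. When excess and shortage are equally costly, the total cost is a metric, and their Theorem 3.6 implies that the classical order is within a factor $1+2\beta$ of the CVaR optimum (for equally likely scenarios and $\beta\ge1/2$). We know of no earlier work that finds the best rule.

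In this paper, we find it for unconstrained orders and an unrestricted number of products. It averages all the quantiles lying between the two that appear in [7]. In the symmetric case above, its ratio is $1+\beta$. At $\beta=0.95$, its ratio is below $3.18$ for all unit costs. By contrast, minimizing each product's own CVaR has ratio $20$, which is never better than the ratio obtained by ignoring risk.

Section 2 sets up the model. Section 3 derives the optimal rule under arbitrary dependence. Section 4 treats independent demands, including the mean-CVaR model. Section 5 examines additional information, a capacity constraint and the net-loss CVaR, and Section 6 lists the remaining questions.

## 2 News-Vendor Problem with Multiple Products

### 2.1 Notation

We use the following symbols for products $i\in N:=\{1,\dots,n\}$:

- $\xi_i$, $F_i$: the demand and its distribution function
- $E_i$, $U_i$: the costs per unit of excess and of shortage
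- $e_i:=E_i/(E_i+U_i)$ and $u_i:=U_i/(E_i+U_i)$
- $x_i\ge0$: the order quantity
- $\beta$: the confidence level, with $\gamma:=1-\beta$.

**Assumption 2.1** $0<\beta<1$, and $E_i,U_i>0$, $\xi_i\ge0$, $\mathbb E[\xi_i]<\infty$ for all $i\in N$.

Subscripts are dropped when one product is discussed. The probability space is taken rich enough to carry additional independent uniform variables.

### 2.2 Total Cost CVaR and Local Rules

As in [7], the costs are

$$\mathcal Q_i(x_i,\xi_i):=E_i[x_i-\xi_i]^++U_i[\xi_i-x_i]^+,\qquad \mathcal Q(\boldsymbol x,\boldsymbol\xi):=\sum_{i\in N}\mathcal Q_i(x_i,\xi_i).$$

The CVaR ([10]) of an integrable loss $X$ has the representation ([6])

$$\mathrm{CVaR}(X)=\max_{Z\in\mathcal Z}\mathbb E[ZX],\qquad \mathcal Z:=\{Z\mid 0\le Z\le1/\gamma,\ \mathbb E[Z]=1\}.\tag{1}$$

Hence it is monotone, sublinear and continuous in $L^1$, and

$$\mathbb E[X]\le \mathrm{CVaR}(X)\le\mathbb E[X]/\gamma\quad\text{for }X\ge0.\tag{2}$$

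The objective is $\phi(\boldsymbol x):=\mathrm{CVaR}(\mathcal Q(\boldsymbol x,\boldsymbol\xi))$. For one product with invertible $F$, Proposition 3.5 of [7] gives the minimizer

$$x^*=e\,F^{-1}(\gamma u)+u\,F^{-1}(1-\gamma e).\tag{3}$$

A *local rule* assigns an order to each triple $(E,U,F)$. It may depend on $\beta$, but it sees nothing of the other products, not even their number. Its *ratio* on a class of instances is the least $R$ such that, in every instance of the class, its orders $\boldsymbol x$ satisfy $\phi(\boldsymbol x)\le R\,\phi(\boldsymbol y)$ for all $\boldsymbol y\in\mathbb R^n_+$. Every class below allows all $n$.

### 2.3 Unit Demands

A *unit demand* is a random variable $b\in\{0,1\}$. Cutting an order down to $1$ only lowers its cost, so in lower bounds we may assume that orders for unit demands lie in $[0,1]$.

Let $p=\mathbb E[b]$. As $Z$ ranges over $\mathcal Z$, the number $\pi:=\mathbb E[Zb]$ fills the interval with endpoints

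$$\pi^-:=[p-\beta]^+/\gamma,\qquad \pi^+:=\min\{1,p/\gamma\}.$$

In computations with a single pair $(E,U)$, we measure cost in units of $E+U$. For $t\in[0,1]$, we then have $\mathcal Q(t,b)=ub+t(e-b)$, and so

$$\mathbb E[Z\mathcal Q(t,b)]=u\pi+t(e-\pi).\tag{4}$$

The inequalities $\pi^-<e<\pi^+$ hold exactly when $p\in I:=(\gamma e,\,1-\gamma u)$. On $I$, define

$$A(p):=\frac{u\min\{p,\beta\}}{e-\pi^-},\qquad B(p):=\frac{e\min\{1-p,\beta\}}{\pi^+-e}.\tag{5}$$

Both functions are continuous. The function $A$ is non-decreasing and tends to $\infty$ at the right end of $I$, while $B$ is non-increasing and tends to $\infty$ at the left end. The reflection $(p,e,u)\mapsto(1-p,u,e)$ exchanges them.

For $p\in I$, we have $\gamma(e-\pi^-)=\min\{\gamma e,\ \beta+\gamma e-p\}\le\min\{p,\beta\}$. Together with the reflection, this gives

$$A\ge\gamma u,\qquad B\ge\gamma e.\tag{6}$$

## 3 The Best Local Rule under Arbitrary Dependence

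### 3.1 Upper Bound

We slice the demand into unit demands $\mathbf 1\{\xi>z\}$ and order a fraction of each slice. A reduction to such demands is also used by Besbes-Mouchtaki [3] for the risk-neutral, data-driven problem.

Let $\delta\ge\gamma$, and let $t:[0,1]\to[0,1]$ be a measurable function with

$$t=0\text{ on }[0,\gamma e],\qquad t=1\text{ on }[1-\gamma u,1],\qquad \delta t\le A\ \text{ and }\ \delta(1-t)\le B\text{ on }I.\tag{7}$$

The associated order is

$$x=\int_0^\infty t(1-F(z))\,dz.\tag{8}$$

Fix $Z\in\mathcal Z$ and put $W:=Z+(1-\gamma Z)/\delta\ge0$. We first show that, for a unit demand $b$ with mean $p$,

$$\mathbb E[Z\mathcal Q(t(p),b)]\le\mathbb E[W\mathcal Q(j,b)]\quad\text{for }j=0,1.\tag{9}$$

⟨⟨ **case 1.** $j=0$ ⟩⟩ By (4), the claim reads

$$\delta\,t(p)(e-\pi)\le u(p-\gamma\pi).$$

The right side is nonnegative on $[\pi^-,\pi^+]$. If $p\notin I$, then $t(p)=0$ or $\pi\ge e$, and the claim follows. If $p\in I$, it suffices to check the two endpoints, because both sides are affine in $\pi$. At $\pi^+$, the left side is nonpositive. At $\pi^-$, we have $p-\gamma\pi^-=\min\{p,\beta\}$, so the claim is $\delta t\le A$.

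⟨⟨ **case 2.** $j=1$ ⟩⟩ The claim now reads

$$\delta\,(1-t(p))(\pi-e)\le e(\beta-p+\gamma\pi).$$

The right side is again nonnegative. The left side is nonpositive if $p\notin I$, and also if $p\in I$ and $\pi=\pi^-$. For $p\in I$ and $\pi=\pi^+$, the claim is $\delta(1-t)\le B$. This proves (9).

We return to a general demand. The cost is a sublinear function of $x-\xi=\int_0^\infty\big(t(1-F(z))-\mathbf 1\{\xi>z\}\big)dz$, so

$$\mathcal Q(x,\xi)\le\int_0^\infty\mathcal Q\big(t(1-F(z)),\mathbf 1\{\xi>z\}\big)\,dz.$$

For any order $y\ge0$, we have the identity

$$\mathcal Q(y,\xi)=\int_0^\infty\mathcal Q\big(\mathbf 1\{y>z\},\mathbf 1\{\xi>z\}\big)\,dz.$$

Integrating (9) over $z$ therefore gives $\mathbb E[Z\mathcal Q(x,\xi)]\le\mathbb E[W\mathcal Q(y,\xi)]$.

Now let $Z$ attain $\phi(\boldsymbol x)$ in (1), and add these inequalities over the products. Since $W=(1-\gamma/\delta)Z+1/\delta$ and $\delta\ge\gamma$, relations (1) and (2) yield the following result.

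**Proposition 3.1** *Suppose that each product is ordered by (8), with a function $t_i$ satisfying (7) for its own unit costs and a common $\delta\ge\gamma$. Then, for every joint distribution and every $\boldsymbol y\in\mathbb R^n_+$,*

$$\phi(\boldsymbol x)\le\Big(1-\frac\gamma\delta\Big)\phi(\boldsymbol y)+\frac1\delta\,\mathbb E[\mathcal Q(\boldsymbol y,\boldsymbol\xi)]\le\Big(1+\frac\beta\delta\Big)\phi(\boldsymbol y).$$

### 3.2 Lower Bound

Consider any local rule, whether or not it has the form (8). Fix $(E,U)$ and $p\in I$, and let $t\in[0,1]$ be its order for a unit demand with mean $p$.

Let $S$ be an event of probability $\gamma$. We build an instance whose products all have costs $(E,U)$ and unit demands, conditionally independent given $S$ and given $S^c$. There are two kinds of products.

- There are $m$ *test products*. Each has mean demand $\pi$ on $S$ and $(p-\gamma\pi)/\beta$ on $S^c$, hence $p$ overall. The comparison order $\boldsymbol y$ assigns each of them $j\in\{0,1\}$.
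- Each *background product* has mean demand $e$ on $S$ and $0$ on $S^c$, and $\boldsymbol y$ assigns it $0$. By (4), its expected cost on $S$ is $ue$ for every order in $[0,1]$.

For one test product, let $C_1$ and $C_0$ be the expected costs of the order $j$ on $S$ and on $S^c$. Let $C_1+\Delta$ be the expected cost of the order $t$ on $S$. We use two choices of $(\pi,j)$.

⟨⟨ **case 1.** $(\pi,j)=(\pi^-,0)$ ⟩⟩ Here $C_1=u\pi^-$, $C_0=u\min\{p,\beta\}/\beta$ and $\Delta=t(e-\pi^-)$. Thus $C_1\le up\le C_0$ and $\Delta/C_0=\beta t/A(p)$.

⟨⟨ **case 2.** $(\pi,j)=(\pi^+,1)$ ⟩⟩ Here $C_1=e(1-\pi^+)$, $C_0=e\min\{1-p,\beta\}/\beta$ and $\Delta=(1-t)(\pi^+-e)$. Thus $C_1\le e(1-p)\le C_0$ and $\Delta/C_0=\beta(1-t)/B(p)$.

In either case, take $\lfloor m(C_0-C_1)/(ue)\rfloor$ background products, and let $m\to\infty$. By the law of large numbers, $\mathcal Q(\boldsymbol y,\boldsymbol\xi)/m$ tends to $C_0$ both on $S$ and on $S^c$. It is bounded, so it converges in $L^1$, and $\phi(\boldsymbol y)/m\to C_0$. For the rule's orders, the choice $Z=\mathbf 1_S/\gamma$ in (1) gives

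$$\phi(\boldsymbol x)/m\ \ge\ \mathbb E[\mathcal Q(\boldsymbol x,\boldsymbol\xi)\mid S]/m\ \to\ C_0+\Delta.$$

The ratio is therefore at least $1+\Delta/C_0$ in both cases.

**Proposition 3.2** *If a local rule orders $t\in[0,1]$ for a unit demand with mean $p\in I$ and costs $(E,U)$, then its ratio on the instances whose products all have these costs is at least*

$$1+\beta\max\Big\{\frac{t}{A(p)},\frac{1-t}{B(p)}\Big\}\ \ge\ 1+\frac{\beta}{A(p)+B(p)}.$$

### 3.3 The Optimal Rule

The two bounds meet if we take $\hat t:=A/(A+B)$ on $I$, extended by $0$ to the left and by $1$ to the right. This function is continuous and non-decreasing, so (8) becomes

$$\hat x=\int_0^\infty\hat t(1-F(z))\,dz=\int_I F^{-1}(1-p)\,d\hat t(p),\tag{10}$$

where $F^{-1}$ is the quantile function. Thus $\hat x$ averages the quantiles between the two levels in (3). When $\gamma\le p\le\beta$, the weight function is simply

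$$\hat t(p)=\frac{U^2p}{U^2p+E^2(1-p)}.$$

Put $D(E,U):=\inf_{p\in I}\{A(p)+B(p)\}$. By (6), $D\ge\gamma$, and $\hat t$ satisfies (7) for every $\delta\in[\gamma,D]$. Propositions 3.1 and 3.2 now give the main result.

**Proposition 3.3** *Let $R(E,U):=1+\beta/D(E,U)$. Under Assumption 2.1, for every $n$ and every joint distribution, the orders (10) satisfy*

$$\phi(\hat{\boldsymbol x})\le\max_{i\in N}R(E_i,U_i)\cdot\min_{\boldsymbol y\in\mathbb R^n_+}\phi(\boldsymbol y).$$

*For each pair $(E,U)$, no local rule has a ratio below $R(E,U)$ on the instances whose products all have these costs.*

**Corollary 3.4** *(i) The best ratio of a local rule over all instances is*

$$R^*=\max_{E,U>0}R(E,U)=1+\frac{\beta}{2\sqrt{\beta(1-\beta)}+[1-2\beta]^+}.$$

*In particular, $R^*=1+\frac12\sqrt{\beta/(1-\beta)}$ for $\beta\ge1/2$.*

*(ii) Let $\beta\ge1/2$, $\kappa:=\max\{U/E,E/U\}$ and $\tau:=\kappa/(1+\kappa)$. Then*

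$$D(E,U)=\begin{cases}\gamma\kappa+\beta/\kappa&\text{if }\gamma\tau\kappa^2\le\beta,\\ \gamma\tau+2\sqrt{\beta\gamma\tau}&\text{otherwise.}\end{cases}$$

**Proof.** For $p\in I$ with $p\le\min\{\beta,\gamma\}$, write $p=\gamma e(1+w)$ with $w>0$. Then (5) gives

$$A+B=\gamma u(1+w)+\beta/w=\gamma-p+\gamma w+\beta/w.\tag{11}$$

(i) The last expression is at least $[\gamma-\beta]^++2\sqrt{\beta\gamma}$. Equality holds for $p=\min\{\beta,\gamma\}$, $w=\sqrt{\beta/\gamma}$ and $e=p/(\gamma(1+w))$, which is an admissible choice. By reflection, the same bound holds for $p\ge\max\{\beta,\gamma\}$.

It remains to treat $p$ between $\beta$ and $\gamma$. If $\gamma\le p\le\beta$, then $A+B=up/e+e(1-p)/u$ is affine in $p$, so its minimum is at an endpoint.

If $\beta\le p\le\gamma$, then $A+B=\beta u/(e-\pi^-)+\beta e/(\pi^+-e)$. Moving $(p,e)$ to $(p+\gamma\theta,e+\theta)$ preserves both denominators. It also preserves $0\le\pi^-<e<\pi^+\le1$ as long as $p+\gamma\theta\in[\beta,\gamma]$. The sum is affine in $\theta$, so again its minimum is at an endpoint, where the bound is already proved.

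(ii) By reflection, assume $u\ge e$, so that $u=\tau$. On $[\gamma,\beta]$, the sum $\kappa p+(1-p)/\kappa$ is non-decreasing.

On $[\beta,1-\gamma u)$, write $1-p=\gamma u(1+w)$ with $0<w\le1/\kappa$. The sum is $\gamma e(1+w)+\beta/w$. It decreases in $w$, because $w\le1$ and $\gamma e<\beta$, and so it increases in $p$.

Hence $D$ is the minimum of $\gamma\tau(1+w)+\beta/w$ over $0<w\le\kappa$, which is the stated value. □

### 3.4 Comparison with the Known Formulas

**a) The Single-Product CVaR Minimizer** Suppose that each $x_i$ minimizes the CVaR of its own cost, as (3) does. By subadditivity and (2),

$$\phi(\boldsymbol x)\le\sum_{i}\mathrm{CVaR}(\mathcal Q_i(y_i,\xi_i))\le\mathbb E[\mathcal Q(\boldsymbol y,\boldsymbol\xi)]/\gamma\le\phi(\boldsymbol y)/\gamma.$$

For a unit demand with $p\in I$, the right side of (4) equals $ue+(t-u)(e-\pi)$. Since $\pi^-<e<\pi^+$, the unique CVaR minimizer is $t=u$, which costs $ue$ with certainty. With many independent copies, ordering nothing has a CVaR per product tending to $up$. The quotient $e/p$ tends to $1/\gamma$ as $p\downarrow\gamma e$.

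**b) The Classical Order** The order $F^{-1}(u)$ is (8) with $t(p)=\mathbf 1\{p>e\}$. From (5), $A(e)=\max\{\gamma,u\}$ and $B(e)=\max\{\gamma,e\}$. By monotonicity, (7) holds with $\delta=\min\{A(e),B(e)\}$. Letting $p\to e$ from each side in Proposition 3.2 shows that the resulting bound is exact.

**Proposition 3.5** *On the instances whose products all have costs $(E,U)$, minimizing each product's own CVaR has ratio exactly $1/\gamma$, even if the demands are independent. Under arbitrary dependence, the classical order has ratio exactly $1+\beta/\max\{\gamma,\min\{e,u\}\}$.*

Table 1: Worst-Case Ratios under Arbitrary Dependence ($\beta=0.95$)

| $U/E$ | 1 | 2 | 4 | 9 | 19 |
|---|---|---|---|---|---|
| single-product CVaR (3) | 20 | 20 | 20 | 20 | 20 |
| classical | 2.90 | 3.85 | 5.75 | 10.50 | 20 |
| optimal rule (10) | 1.95 | 2.65 | 3.17 | 3.07 | 3.01 |

## 4 Independent Demands and Mean-CVaR Models

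We now assume that the demands are independent. The argument covers every spectral risk measure ([1]) with a bounded weight.

Let $X^\downarrow$ be the non-increasing function on $(0,1)$ with the same distribution as $X$. For $M\ge1$, let $\Sigma_M$ be the set of non-increasing $\sigma:(0,1)\to[0,M]$ with integral $1$, and put $h_\sigma(v):=\int_0^v\sigma$. For integrable $X\ge0$, define

$$\rho_\sigma(X):=\int_0^1\sigma(v)X^\downarrow(v)\,dv=\int_0^\infty h_\sigma(\mathbb P\{X>z\})\,dz.\tag{12}$$

By the Hardy-Littlewood inequality ([6]), $\rho_\sigma(X)=\max\{\mathbb E[ZX]\mid Z^\downarrow=\sigma\}$. Thus $\rho_\sigma$ is convex and continuous in $L^1$. Also $\rho_\sigma(X)\ge\mathbb E[X]$, since $h_\sigma(v)\ge v$.

In this section, $\phi(\boldsymbol x)$ stands for $\rho_\omega(\mathcal Q(\boldsymbol x,\boldsymbol\xi))$, where the weight $\omega$ is fixed and $M:=\omega(0+)<\infty$. The CVaR has $M=1/\gamma$. The mean-total cost CVaR model of [7] amounts to minimizing $(\mathbb E[\mathcal Q]+\lambda\,\mathrm{CVaR}(\mathcal Q))/(1+\lambda)$, which has $M=(1+\lambda/\gamma)/(1+\lambda)$.

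### 4.1 One Order for All Weights

Let $\sigma,\sigma'\in\Sigma_M$. The function $g_\sigma(v):=h_\sigma(v)/v$ is non-increasing, with values in $[1,M]$. Hence

$$g_\sigma(v)\,g_{\sigma'}(w)\le M\,g_{\sigma'}(v)\,g_\sigma(w)\quad\text{for all }v,w\in(0,1].$$

Indeed, if $v\le w$, then $g_\sigma(v)\le Mg_\sigma(w)$ and $g_{\sigma'}(w)\le g_{\sigma'}(v)$. If $v>w$, then $g_\sigma(v)\le g_\sigma(w)$ and $g_{\sigma'}(w)\le Mg_{\sigma'}(v)$. Multiplying by $vw$ and integrating as in (12), we get

$$\rho_\sigma(X)\,\rho_{\sigma'}(Y)\le M\,\rho_{\sigma'}(X)\,\rho_\sigma(Y)\quad\text{for }X,Y\ge0.\tag{13}$$

For two tail averages, an inequality of this kind is Theorem 3.7 of [8].

Fix a product with non-constant demand. The function $f_\sigma(x):=\rho_\sigma(\mathcal Q(x,\xi))$ is continuous, convex and coercive, and has a positive minimum $m_\sigma$. With $R_M:=(1+\sqrt M)/2$, the set

$$J_\sigma:=\{x\ge0\mid f_\sigma(x)\le R_M\,m_\sigma\}$$

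is a compact interval. We show that any two of these intervals meet.

Let $y$ and $y'$ minimize $f_\sigma$ and $f_{\sigma'}$. Put $a:=f_\sigma(y')/m_\sigma$ and $a':=f_{\sigma'}(y)/m_{\sigma'}$. Then $a,a'\ge1$, and $aa'\le M$ by (13). If $a=a'=1$, then $y$ lies in both intervals. Otherwise, take $x=(1-\theta)y+\theta y'$ with $\theta=(a'-1)/(a+a'-2)$. By convexity, both $f_\sigma(x)/m_\sigma$ and $f_{\sigma'}(x)/m_{\sigma'}$ are at most

$$1+\frac{(a-1)(a'-1)}{a+a'-2}\le1+\frac{\sqrt{(a-1)(a'-1)}}2\le1+\frac{\sqrt{aa'}-1}2\le R_M.$$

Compact intervals that meet in pairs have a common point. Let $\tilde x$ be the smallest one. For a constant demand, let $\tilde x$ be that constant.

**Proposition 4.1** *The order $\tilde x$ depends only on $(E,U,F)$ and $M$, and it satisfies $\rho_\sigma(\mathcal Q(\tilde x,\xi))\le R_M\,\rho_\sigma(\mathcal Q(y,\xi))$ for all $\sigma\in\Sigma_M$ and $y\ge0$.*

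### 4.2 The Exact Ratio

**Proposition 4.2** *For the criterion $\rho_\omega$ with $M=\omega(0+)<\infty$, the best ratio of a local rule on the instances with independent demands and arbitrary unit costs is $(1+\sqrt M)/2$, and $\tilde x$ attains it. For the CVaR, this ratio is $\frac12(1+1/\sqrt{1-\beta})$.*

**Proof.** Choose $Z$ with $Z^\downarrow=\omega$ and $\phi(\tilde{\boldsymbol x})=\mathbb E[Z\mathcal Q(\tilde{\boldsymbol x},\boldsymbol\xi)]$. Put $Z_i:=\mathbb E[Z\mid\xi_i]$ and $\sigma_i:=Z_i^\downarrow\in\Sigma_M$. For any $\boldsymbol y$, write $X_i:=\mathcal Q_i(y_i,\xi_i)$. The Hardy-Littlewood inequality and Proposition 4.1 give

$$\phi(\tilde{\boldsymbol x})=\sum_i\mathbb E[Z_i\mathcal Q_i(\tilde x_i,\xi_i)]\le\sum_i\rho_{\sigma_i}(\mathcal Q_i(\tilde x_i,\xi_i))\le R_M\sum_i\rho_{\sigma_i}(X_i).$$

To bound the last sum, take independent uniform variables $\eta_i$, independent of $(\boldsymbol\xi,Z)$. The distributional transform ([11]) provides a uniform variable $T_i$, a function of $(Z_i,\eta_i)$, with $Z_i=\sigma_i(T_i)$ almost surely.

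Put $Y_i:=X_i^\downarrow(T_i)$. It has the law of $X_i$ and is a function of $(\xi_i,\eta_i)$. Since the demands are independent, $\sum_iY_i$ has the law of $\sum_iX_i$. Moreover, $\mathbb E[ZY_i]=\mathbb E[Z_iY_i]=\rho_{\sigma_i}(X_i)$. Therefore

$$\sum_i\rho_{\sigma_i}(X_i)=\mathbb E\Big[Z\sum_iY_i\Big]\le\rho_\omega\Big(\sum_iY_i\Big)=\phi(\boldsymbol y),$$

which proves the upper bound.

Conversely, let a rule have ratio $R$. Take a unit demand $b$ with mean $p$ and costs $U=1$, $E=p\sqrt M$. Let $t\in[0,1]$ be the rule's order, and write $h:=h_\omega(p)$.

When this product stands alone, the order $1$ has risk at most $E$. Choosing $Z$ with $Z^\downarrow=\omega$ and $\mathbb E[Zb]=h$ shows that the order $t$ has risk at least $(1-t)h+tE(1-h)$. With many independent copies, ordering nothing has a risk per product tending to $p$, while the rule's expected cost per product is $(1-t)p+tE(1-p)$. Adding the two resulting bounds on $R$ gives

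$$2R\ge(1-t)\Big(1+\frac{h}{p\sqrt M}\Big)+t\Big(1-h+\sqrt M(1-p)\Big).$$

As $p\to0$, we have $h/p\to M$, so both brackets tend to $1+\sqrt M$. □

For the CVaR, we have $R^*<1+1/(2\sqrt\gamma)=R_{1/\gamma}+1/2$. Knowing that the demands are independent thus improves the best ratio by less than $1/2$.

## 5 Central Planning, Constraints and Net Loss

We return to the CVaR with unknown dependence. A *planner* knows $n$ and all unit costs, and chooses the whole vector $\boldsymbol x$. Its ratio is defined as before, with $\boldsymbol y$ ranging over the feasible orders.

### 5.1 Partial Knowledge of the Dependence

The next result shows that central planning with low-dimensional marginals also improves on $R^*$ by less than $1/2$. Its proof uses the standard device of two laws with matching moments; see [5] for a recent use in the news-vendor problem.

**Proposition 5.1** *Fix $k\ge1$. Suppose that a planner's knowledge of the demands consists of the joint distribution of every group of at most $k$ products. Then its ratio over all instances is at least $\frac12(1+1/\sqrt\gamma)$.*

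**Proof.** Let $\mu_1$ be the point mass at $1$. Let $\mu_2$ put mass $\gamma$ at $1/\gamma$ and mass $\beta$ at $0$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$. For $L\ge1/\gamma$, define a signed measure $\nu$ on $\{0,L,\dots,kL\}$ by

$$\nu(\{jL\}):=\int\ell_j(\theta/L)\,d(\mu_1-\mu_2)(\theta).$$

It has the same moments of orders $0,\dots,k$ as $\mu_1-\mu_2$. Its weights are $O(L^{-2})$, because $\mu_1$ and $\mu_2$ have equal mass and mean.

Normalize $\mu_1+\nu^-$ and $\mu_2+\nu^+$ by their common mass, and let $\Theta_1,\Theta_2\in[0,kL]$ have these laws. Their first $k$ moments agree. The added parts have mass $O(L^{-2})$ and first moment $O(1/L)$. Hence, as $L\to\infty$,

$$\mathbb E[\Theta_1]\to1,\qquad\mathrm{CVaR}(\Theta_1)\to1,\qquad\mathrm{CVaR}(\Theta_2)\to1/\gamma.$$

Take $0<p<1/(kL)$ and $n$ products with $U=1$ and $E=p/\sqrt\gamma$. In instance $j\in\{1,2\}$, conditionally on $\Theta_j$, let them have independent unit demands with mean $p\Theta_j$. The joint law of any $k$ demands depends only on the first $k$ moments of $\Theta_j$. The planner therefore chooses the same $\boldsymbol x\in[0,1]^n$ in both instances. If $t$ is its average entry, then

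$$\mathbb E[\mathcal Q(\boldsymbol x,\boldsymbol\xi)\mid\Theta_j]/n\ge(1-t)p\Theta_j+tE(1-pkL).$$

By (1), $\phi(\boldsymbol x)/n$ is at least the CVaR of the right side. In instance 1, $\phi(\boldsymbol0)/n\to p\,\mathrm{CVaR}(\Theta_1)$ as $n\to\infty$. In instance 2, $\phi(\boldsymbol1)/n\le E$. So the ratio $R$ satisfies

$$R\ge\frac{(1-t)\mathbb E[\Theta_1]+t(1-pkL)/\sqrt\gamma}{\mathrm{CVaR}(\Theta_1)+o(1)},\qquad R\ge(1-t)\sqrt\gamma\,\mathrm{CVaR}(\Theta_2)+t(1-pkL).$$

Add these inequalities, and let $n\to\infty$, $p\to0$ and $L\to\infty$ in this order. The sum of the right sides tends to $1+1/\sqrt\gamma$, uniformly in $t$. □

### 5.2 Where the Square-Root Guarantee Fails

**a) A Capacity Constraint** Suppose that the orders must satisfy $\sum_ix_i\le C$. By (2), minimizing the expected cost over the feasible set has ratio at most $1/\gamma$, and this needs only the individual demand distributions.

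For a matching lower bound, take $ml$ products with unit demands of mean $\gamma$, costs $U=1$ and $E=\varepsilon$, and capacity $C=m(l-1)$. For any feasible orders, the shortfalls $[1-x_i]^+$ add up to at least $m$. Let $J$ consist of $m$ products with the smallest shortfalls. Make the demands in $J$ independent, and let all the others equal one common unit demand.

Conditioning on that common demand being $1$ gives $\phi(\boldsymbol x)\ge m(1-1/l)$. Ordering $0$ on $J$ and $1$ elsewhere is feasible, and its CVaR is at most $m(\gamma+\varepsilon l+o(1))$. We let $m\to\infty$, $\varepsilon\to0$ and $l\to\infty$ in this order.

**Proposition 5.2** *Over all instances with one capacity constraint, the best ratio of a planner who knows the capacity and only the individual demand distributions is exactly $1/(1-\beta)$. The risk-neutral solution attains it.*

**b) The Net-Loss CVaR** The other loss in [7] is the negative profit. Without a shortage penalty, the profit of one product is $\mathcal P=U\xi-\mathcal Q$, and the aim is to maximize the *tail profit* $-\mathrm{CVaR}(-\sum_i\mathcal P_i)$.

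Take a unit demand with $e<p<1-\gamma u$. An order $t\in[0,1]$ earns $t(b-e)$, and larger orders earn less than the order $1$. When the product stands alone, its tail profit is $t(\pi^--e)$, which is negative unless $t=0$. With $n$ independent copies, ordering $1$ of each gives the tail profit $n(p-e)+o(n)$, which is positive for large $n$. A local rule therefore either has negative tail profit in the first instance or earns nothing in the second.

**Proposition 5.3** *Without a shortage penalty, no local rule guarantees a positive fraction of the optimal tail profit, even for fixed unit costs and independent demands.*

## 6 Concluding Remarks

For the total cost CVaR with unconstrained orders, the worst-case price of ordering product by product grows like $1/(2\sqrt{1-\beta})$ as $\beta\to1$, whether or not the demands are independent. Under arbitrary dependence, the rule (10) is optimal for each pair of unit costs. The two losses of [7], which are equivalent in expectation, differ sharply here: without a shortage penalty, the tail profit admits no multiplicative guarantee.

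Three questions remain open. Our lower bounds let the number of products grow, and we have not found the best ratio for a fixed $n$. The optimal rule for independent demands is defined by an intersection of intervals, and we have no closed form for it. Finally, for an unconstrained planner who knows all the individual distributions, we have only located the best ratio between $\frac12(1+1/\sqrt{1-\beta})$ and $R^*$, which differ by less than $1/2$.

## References

[1] Acerbi, C. (2002), Spectral Measures of Risk: A Coherent Representation of Subjective Risk Aversion, *Journal of Banking & Finance*, 26, 1505-1518.

[2] Agrawal, S., Ding, Y., Saberi, A. and Ye, Y. (2009), Correlation Robust Stochastic Optimization, arXiv:0902.1792.

[3] Besbes, O. and Mouchtaki, O. (2023), How Big Should Your Data Really Be? Data-Driven Newsvendor: Learning One Sample at a Time, *Management Science*, 69, 5848-5865.

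[4] Choi, S., Ruszczyński, A. and Zhao, Y. (2011), A Multiproduct Risk-Averse Newsvendor with Law-Invariant Coherent Measures of Risk, *Operations Research*, 59, 346-364.

[5] Cristi, A., Russo, M. and Zhang, J. (2026), Moment Ambiguity and the Limits of Robust Stochastic Optimization, arXiv:2609.31090.

[6] Föllmer, H. and Schied, A. (2016), *Stochastic Finance: An Introduction in Discrete Time*, 4th Edition, De Gruyter.

[7] Gotoh, J. and Takano, Y. (2005), The Downside Risk-Averse News-Vendor Minimizing Conditional Value-at-Risk, Discussion Paper No. 1114, Department of Social Systems and Management, University of Tsukuba.

[8] Han, Y., Jerrett, C. and Anshelevich, E. (2022), Optimizing Multiple Simultaneous Objectives for Voting and Facility Location, arXiv:2212.03467.

[9] John, Y., Shah, V., Preiss, J.A., Alizadeh, M. and Marden, J.R. (2025), The Price of Simplicity: Analyzing Decoupled Policies for Multi-Location Inventory Control, arXiv:2503.22639.

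[10] Rockafellar, R.T. and Uryasev, S. (2002), Conditional Value-at-Risk for General Loss Distributions, *Journal of Banking & Finance*, 26, 1443-1471.

[11] Rüschendorf, L. (2009), On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process, *Journal of Statistical Planning and Inference*, 139, 3921-3927.

[12] Yang, C., Hu, Z. and Zhou, S.X. (2021), Multilocation Newsvendor Problem: Centralization and Inventory Pooling, *Management Science*, 67, 185-200.
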